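\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathfrak E}

\title{\bfseries Certifying surrogate near-minimizers from arbitrary
sublevel comparisons:\\ exact envelopes for unequal curvature classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\emergencystretch=2em
\maketitle

\begin{abstract}
We determine how suboptimal a surrogate near-minimizer can be for a target
objective when the two functions are linked only by inclusions between their
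sublevel sets. Bounja, Achchab and Sakat solved this problem for one
piecewise-affine family of inclusions, imposed exactly on the selected set,
with both objectives in the same smooth strongly convex class. We solve it for
every family of inclusions, every accuracy and every pair of such classes.
The worst case is a maximum over three real parameters of an explicit infimum
over levels, and piecewise-quadratic objectives attain it in each dimension.
It becomes a quasiconcave scalar problem when no level above the accuracy is
compared. Even under the hypotheses of the earlier theorem, the new envelope
gives strictly smaller bounds on explicit ranges of surrogate values inside
the selected set. We also show that the scalar formula needs only an upper
bound on the surrogate minimum, and we compute the exact worst case over
convex decision regions.
\end{abstract}

\section{Introduction}

Let $\widehat x$ be obtained by approximately minimizing a surrogate
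$\widetilde F$ in place of a target $F$. Write $f=F-F^\star$ and
$h=\widetilde F-m$ for the two optimality gaps, where $F^\star=\inf F$ and
$m=\inf\widetilde F$. A one-sided comparison of the objectives gives
inclusions
\begin{equation}\label{eq:incl}
\{h\le t\}\subset\{f\le\psi(t)\}\qquad(t\in T)
\end{equation}
for some set of levels $T$ and some profile $\psi$. The question is how large
$f(\widehat x)$ can be when $h(\widehat x)\le\varepsilon$.

Bounja, Achchab and Sakat \cite[Theorem~4.3]{BAS} found the exact answer for
\begin{equation}\label{eq:hinge}
\psi(t)=d+(t-c)_+,\qquad T=[0,\tau],
\end{equation}
under four further conditions. The validated level $\tau$ equals the accuracy
$\varepsilon$; the objectives share their strong convexity and smoothness
constants; $m$ is known; and the minimization is unconstrained.

Our main result, Theorem~\ref{thm:main}, gives the \emph{exact worst case for
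arbitrary $T$, $\psi$ and $\varepsilon$}, with a $\mu$-strongly convex
$L$-smooth target and a $\nu$-strongly convex $M$-smooth surrogate. The
profile need not be continuous or monotone. One family of extremizers, in
which each objective switches curvature at most twice, serves all profiles.
When $T\subset[0,\varepsilon]$, the value is the maximum of a quasiconcave
function of one variable (Corollary~\ref{cor:scalar}), and an upper bound can
replace $m$ (Proposition~\ref{prop:levels}). Theorem~\ref{thm:con} solves the
constrained problem.

The extension matters even in the original setting. The earlier theorem cannot
use validated levels above the gap of the returned point, and these levels
carry information. Corollary~\ref{cor:phase} decides exactly when the loss
then stays below $\psi(\varepsilon)$. In the validation example of
\cite{BAS}, the same data certify a loss below $3.9\cdot10^{-4}$ at the
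surrogate minimizer, where the earlier envelope gives $0.27$.

\paragraph{Relation to previous work.}
The information model comes from \cite{BAS}. So do the ball argument behind
Theorem~\ref{thm:barrier}, the exit-slope bound \eqref{eq:A}, and the
extremizers with one switch. Exact worst-case analysis over smooth strongly
convex classes is the subject of performance estimation \cite{DT,THG}.
Pointwise extremality of splines with a two-valued highest derivative is
classical \cite{Glaeser,GL}, and extremal interpolants are used for univariate
performance estimation in \cite{RBHG}. Lemma~\ref{lem:surrogate} is an
elementary instance of that principle. Profiles relating two excess values
also occur in surrogate risk bounds \cite{BJM}, where the task is to derive
the profile. The new steps here are a dimension reduction that preserves all
inclusions and both minima, and the exact maximization of the target under
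any family of caps on both sides of the returned point.

Sections~\ref{sec:information} and~\ref{sec:geometry} reduce the problem to one
branch of a univariate pair, and Section~\ref{sec:envelope} computes the
envelope. Section~\ref{sec:phase} returns to the profile \eqref{eq:hinge}.
Inexact levels and constraints are treated in Section~\ref{sec:extensions}.

\section{Sublevel comparison information}\label{sec:information}

Fix $0<\mu\le L$ and $0<\nu\le M$, and put $\kappa:=L-\mu$. We denote by
$\F_{\mu,L}(\R^n)$ the $\mu$-strongly convex functions with $L$-Lipschitz
gradient. They satisfy the standard inequalities
\begin{equation}\label{eq:PL}
2\mu(f-\min f)\le\|\nabla f\|^2\le2L(f-\min f).
\end{equation}

\subsection{Comparison profiles}

A \emph{profile} is any function $\psi:T\to[0,\infty)$ on a nonempty set
$T\subset[0,\infty)$. A pair
$(f,h)\in\F_{\mu,L}(\R^n)\times\F_{\nu,M}(\R^n)$ is \emph{admissible} if
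$\min f=\min h=0$ and \eqref{eq:incl} holds. For $\varepsilon\ge0$ set
\[
\E_\psi(\varepsilon):=\sup\{f(\widehat x):\ n\ge1,\ (f,h)\text{ admissible},\
h(\widehat x)\le\varepsilon\}.
\]

The hypothesis of \cite{BAS} is that
$F\le\max\{\widetilde F,\ell\}+\delta$ on $\{h\le\tau\}$, where
$\ell\le F^\star$. This is \eqref{eq:incl} for the profile \eqref{eq:hinge},
with
\[
c=(\ell-m)_+,\qquad d=\delta-(F^\star-\ell)+(m-\ell)_+ .
\]
The envelope of \cite{BAS} is the case $m\le\ell$, $\tau=\varepsilon$,
$(\nu,M)=(\mu,L)$. Other profiles describe relative errors, budgets that vary
with the level, or finitely many validated sublevel sets.

\subsection{One dimension suffices}

Restricting to a line may raise the target minimum. Projecting along the
target gradient does not.

\begin{proposition}[Projection and lifting]\label{prop:dim}
\leavevmode
\begin{enumerate}
\item[(a)] If $(f,h)$ is admissible and $h(\widehat x)\le\varepsilon$, there
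are an admissible pair $(f_1,h_1)$ on $\R$ and $b\ge0$ with
\[
h_1(0)=0,\qquad h_1(b)=\varepsilon,\qquad f_1(b)\ge f(\widehat x),\qquad
f_1'(b)\ge0 .
\]
\item[(b)] If $(f,h)$ is admissible on $\R$, then
$f(x)+\frac\mu2\|w\|^2$ and $h(x)+\frac M2\|w\|^2$ form an admissible pair on
$\R\times\R^{n-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose a unit vector $e$ with
$\nabla f(\widehat x)=\|\nabla f(\widehat x)\|e$. Put
$f_1(\xi):=\min\{f(x):\langle e,x\rangle=\xi\}$ and define $h_1$ likewise.
These functions are finite and convex, and $f_1^*(s)=f^*(se)$. Conjugation
exchanges $\F_{\mu,L}$ and $\F_{1/L,1/\mu}$ \cite[Proposition~12.60]{RW}.
Hence $f_1\in\F_{\mu,L}(\R)$, and similarly $h_1\in\F_{\nu,M}(\R)$. Their
sublevel sets are the images of those of $f$ and $h$ under
$\langle e,\cdot\rangle$, so the pair is admissible.

Let $\widehat\xi=\langle e,\widehat x\rangle$. Convexity gives
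$f_1(\xi)\ge f(\widehat x)+\|\nabla f(\widehat x)\|(\xi-\widehat\xi)$, with
equality at $\widehat\xi$. Thus $f_1$ is nondecreasing on
$[\widehat\xi,\infty)$. Take $b:=\max\{\xi:h_1(\xi)\le\varepsilon\}\ge\widehat\xi$,
and translate the minimizer of $h_1$ to $0$.

(b) Suppose $h(x)+\frac M2\|w\|^2\le t\in T$. The function $f-\frac\mu Mh$ is
convex. It is at most $\psi(t)-\frac\mu Mt$ at the endpoints of the interval
$\{h\le t\}$, hence also at $x$. Therefore
$f(x)+\frac\mu2\|w\|^2\le f(x)+\frac\mu M(t-h(x))\le\psi(t)$.
\end{proof}

We call a triple $(f_1,h_1,b)$ as in (a) \emph{reduced}, and drop the
subscripts.

\section{Geometry of the two curvature classes}\label{sec:geometry}

A single number decides whether a profile is compatible with the two classes.
Define
\[
D(t):=\sqrt{\frac{2\psi(t)}\mu}-\sqrt{\frac{2t}M},\qquad
\Delta:=\inf_{t\in T}D(t).
\]

\begin{theorem}[Sharp displacement barrier]\label{thm:barrier}
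Admissible pairs exist if and only if $\Delta\ge0$. In that case $\Delta$ is
the largest possible distance between the two minimizers. If moreover
$\Delta=\inf\{D(t):t\in T,\ t\ge\varepsilon\}$, then
\begin{equation}\label{eq:closed}
\E_\psi(\varepsilon)=\frac\mu2\Bigl(\Delta+\sqrt{2\varepsilon/M}\Bigr)^2 .
\end{equation}
\end{theorem}

\begin{proof}
If $x^\star$ and $\widetilde x^\star$ minimize $f$ and $h$, then for $t\in T$
\[
\overline B\bigl(\widetilde x^\star,\sqrt{2t/M}\bigr)\subset\{h\le t\}
\subset\{f\le\psi(t)\}\subset
\overline B\bigl(x^\star,\sqrt{2\psi(t)/\mu}\bigr).
\]
Hence $\|x^\star-\widetilde x^\star\|\le D(t)$. Conversely, if $\Delta\ge0$,
the pair $f=\frac\mu2(x+\Delta)^2$, $h=\frac M2x^2$ is admissible. Its
minimizers are at distance $\Delta$, and it gives the lower bound in
\eqref{eq:closed}.

For the upper bound take a reduced triple. By \eqref{eq:PL}, for $r\ge0$,
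\[
h(b+r)\le\frac M2\Bigl(\sqrt{2\varepsilon/M}+r\Bigr)^2,\qquad
f(b+r)\ge\frac\mu2\Bigl(\sqrt{2f(b)/\mu}+r\Bigr)^2 .
\]
For $t\in T$ with $t\ge\varepsilon$, the choice
$r=\sqrt{2t/M}-\sqrt{2\varepsilon/M}$ yields
$\sqrt{2f(b)/\mu}\le D(t)+\sqrt{2\varepsilon/M}$. Take the infimum over $t$.
\end{proof}

The same number accounts for every constraint to the left of the target
minimizer.

\begin{lemma}[Right-branch test]\label{lem:test}
Let $h\in\F_{\nu,M}(\R)$ equal $\frac M2x^2$ for $x\le0$, and let $x_t\ge0$
solve $h(x_t)=t$. Let $f\in\F_{\mu,L}(\R)$ equal $\frac\mu2(x-z)^2$ for
$x\le z$, where $z\le\Delta$. If $f(x_t)\le\psi(t)$ for all $t\in T$ with
$x_t>z$, then $(f,h)$ is admissible.
\end{lemma}

\begin{proof}
Let $h(x)\le t\in T$, so that $-\sqrt{2t/M}\le x\le x_t$. If $x\le z$, then
$f(x)\le\frac\mu2(\Delta+\sqrt{2t/M})^2\le\psi(t)$. If $x>z$, then
$f(x)\le f(x_t)\le\psi(t)$.
\end{proof}

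\section{Exact envelope for an arbitrary profile}\label{sec:envelope}

Assume $\Delta\ge0$. We prove one extremal lemma for each objective. For a
closed interval $J\subset[0,\infty)$, let $h_J$ be the $C^1$ function with
$h_J(0)=h_J'(0)=0$ and curvature $\nu$ on $J$ and $M$ elsewhere. We abbreviate
\[
h_s(x):=h_{[s,\infty)}(x)=\frac M2x^2-\frac{M-\nu}2(x-s)_+^2 .
\]

\begin{lemma}[Largest surrogate]\label{lem:surrogate}
Let $h\in\F_{\nu,M}(\R)$ satisfy $h(0)=h'(0)=0$, and let $b\ge0$.
\begin{enumerate}
\item[(a)] For some $J\subset[0,b]$, one has $h_J(b)=h(b)$ and $h_J\ge h$ on
$\R$.
\item[(b)] For some $s\in[0,b]$, one has $h_s(b)=h(b)$ and $h_s\ge h$ on
$[0,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\nu<M$.

(a) Put $\lambda=(Mb-h'(b))/(M-\nu)\in[0,b]$ and $J=[s,s+\lambda]$, where
$0\le s\le b-\lambda$. The function $q=h_J'-h'$ vanishes at $0$ and at $b$.
It is nonincreasing on $J$ and nondecreasing on each side of $J$. On $[0,b]$
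we therefore have $q\le0$ if $s=0$, and $q\ge0$ if $s=b-\lambda$. Choose $s$
with $\int_0^bq=0$. On $[0,b]$ the function $q$ is first nonnegative and then
nonpositive. Also $q\le0$ on $(-\infty,0]$ and $q\ge0$ on $[b,\infty)$. Hence
$\int_0^xq\ge0$ for every $x$.

(b) Since $h_0(b)\le h(b)\le h_b(b)$, some $s\in[0,b]$ gives $h_s(b)=h(b)$.
The difference $h_s-h$ is convex on $[0,s]$, with zero value and slope at $0$,
so it is nonnegative there. On $[s,b]$ it is concave with nonnegative end
values.
\end{proof}

For $y\ge\frac\mu2(x-\Delta)_+^2$ define
\begin{equation}\label{eq:A}
A(x,y):=\max\Bigl\{\mu w+\sqrt{\kappa(2y-\mu w^2)}:\
(x-\Delta)_+\le w\le\sqrt{2y/\mu}\Bigr\}.
\end{equation}
The expression in braces is concave in $w$ and peaks at $\sqrt{2y/L}$, so the
maximum is attained at $w=\max\{x-\Delta,\sqrt{2y/L}\}$. Thus $A$ is
continuous, nondecreasing in $y$, and concave and nonincreasing in $x$.
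Moreover $\sqrt{2\mu y}\le A\le\sqrt{2Ly}$.

Consider a point $b$ and points $(x_t)_{t\in T}$. Whenever
\begin{equation}\label{eq:compat}
x_t\le\Delta+\sqrt{2\psi(t)/\mu}\qquad(t\in T),
\end{equation}
we put $H_t:=b-x_t$, $A_t:=A(x_t,\psi(t))$, and
\begin{align}
\Phi_t(u)&:=\psi(t)+
\begin{cases}
\displaystyle\int_0^{H_t}\min\{A_t+Lr,\ u-\mu(H_t-r)\}\,dr,&H_t\ge0,\\[3mm]
uH_t-\frac\mu2H_t^2,&H_t<0,
\end{cases}\label{eq:Phi}\\
G_t&:=\psi(t)+A_tH_t+\frac L2H_t^2 .\label{eq:G}
\end{align}
Note that $\Phi_t(u)\le G_t$ when $H_t\ge0$.

\begin{lemma}[Largest target value under a family of caps]\label{lem:target}
The following statements hold for any value of the parameter $\Delta$.
\begin{enumerate}
\item[(a)] Let $f\in\F_{\mu,L}(\R)$ be nonnegative, with minimizer
$z\le\Delta$ and $f(x_t)\le\psi(t)$ for all $t\in T$. Then \eqref{eq:compat}
holds, $f'(x_t)\le A_t$, and $f(b)\le\Phi_t(f'(b))$.
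\item[(b)] Assume \eqref{eq:compat}, $u\ge0$, and
$0<E\le\min\{u^2/(2\mu),\inf_t\Phi_t(u)\}$. Then some $f\in\F_{\mu,L}(\R)$ has
minimum $0$ at a point $z\le\min\{b,\Delta\}$ and satisfies
\[
f(b)\ge E,\qquad f(x_t)\le\psi(t)\ \text{ whenever }x_t>z .
\]
Its curvature is $L$ on a possibly degenerate subinterval of $[z,\infty)$ and
$\mu$ elsewhere.
\item[(c)] If \eqref{eq:compat} holds and all $x_t$ lie in $[0,b]$, the
conclusion of {\rm(b)} holds for $0<E\le\inf_tG_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $x_t\le z$, then \eqref{eq:compat} holds at $t$ and
$f'(x_t)\le0\le A_t$. Otherwise put $w=x_t-z\ge(x_t-\Delta)_+$. The function
$k=f-\frac\mu2(\cdot-z)^2$ is nonnegative and has a $\kappa$-Lipschitz
derivative, so $k'^2\le2\kappa k$. At $x_t$ this gives $\mu w^2\le2\psi(t)$
and
\[
f'(x_t)\le\mu w+\sqrt{\kappa(2\psi(t)-\mu w^2)}\le A_t .
\]
Let $u=f'(b)$. If $H_t\ge0$, the integrand in \eqref{eq:Phi} bounds
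$f'(x_t+r)$ from above. If $H_t<0$, strong convexity gives
$f(x_t)\ge f(b)-uH_t+\frac\mu2H_t^2$. In both cases $f(b)\le\Phi_t(u)$.

(b) If $E\le\frac\mu2(b-\Delta)_+^2$, then $\Delta<b$ and
$f=\frac\mu2(x-\Delta)^2$ works, by \eqref{eq:compat}. Assume therefore
$\frac\mu2(b-\Delta)_+^2<E\le u^2/(2\mu)$. Then
$\sigma_0:=b-u/\mu<\min\{b,\Delta\}$. For $\sigma\in[\sigma_0,b]$ put
$z=\min\{\sigma,\Delta\}$ and
\begin{equation}\label{eq:target}
\varphi(x):=\frac\mu2(x-z)^2+\frac\kappa2(x-\sigma)_+^2,\qquad
f(x):=\int_z^x\min\{\varphi'(\xi),\ u+\mu(\xi-b)\}\,d\xi .
\end{equation}
The second entry of the minimum is $\mu(\xi-\sigma_0)$, and $z\ge\sigma_0$.
Hence $f=\varphi$ on $(-\infty,\sigma]$, $f\le\varphi$ everywhere, and $f$ has
the stated curvature pattern. The value $f(b)$ is continuous in $\sigma$. It
equals $u^2/(2\mu)$ at $\sigma=\sigma_0$ and $\frac\mu2(b-\Delta)_+^2$ at
$\sigma=b$. Fix $\sigma$ with $f(b)=E$.

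The function $\varphi$ attains the slope bound at all points beyond $\sigma$
simultaneously:
\begin{equation}\label{eq:ode}
\varphi'(x)=A(x,\varphi(x))\qquad(x\ge\sigma).
\end{equation}
Indeed, if $\sigma\le\Delta$, then $\sqrt{2\varphi(x)/L}=x-\sigma\ge x-\Delta$.
If $\sigma>\Delta$, then $\sqrt{2\varphi(x)/L}\le x-\Delta$. In both cases the
maximizer in \eqref{eq:A} is $w=x-z$, and the maximum is
$\mu(x-z)+\kappa(x-\sigma)$.

It remains to check the caps. If $z<x_t\le\sigma$, then $z=\Delta$, and
$f(x_t)=\frac\mu2(x_t-\Delta)^2\le\psi(t)$ by \eqref{eq:compat}. Next let
$\sigma<x_t\le b$, and suppose $f(x_t)>\psi(t)$. Then $\varphi(x_t)>\psi(t)$,
so \eqref{eq:ode} gives $\varphi'(x_t+r)\ge A_t+Lr$ for $r\ge0$. Integrating
$f'$ from $x_t$ to $b$ yields $E>\Phi_t(u)$, a contradiction. Finally, if
$x_t>b$, the bound $f'(\xi)\le u+\mu(\xi-b)$ gives
$f(x_t)\le E-uH_t+\frac\mu2H_t^2\le\psi(t)$.

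(c) Take $u=\sqrt{2LE}+Lb$, so that $u^2/(2\mu)\ge E$. The integrand in
\eqref{eq:Phi} is nonnegative, so $\Phi_t(u)\ge E$ if $\psi(t)\ge E$. If
$\psi(t)<E$, then $u\ge A_t+LH_t$, and so $\Phi_t(u)=G_t\ge E$. Now apply (b).
\end{proof}

Given $J$ and $t\ge0$, let $x_t\ge0$ solve the piecewise-quadratic equation
$h_J(x_t)=t$, and take $b=x_\varepsilon$. Write $\Phi_t(J,u)$ for the
resulting value of \eqref{eq:Phi}. Let $\mathcal J$ be the set of intervals
$J=[s_1,s_2]\subset[0,\sqrt{2\varepsilon/\nu}]$ for which \eqref{eq:compat}
holds. It is compact as a set of pairs $(s_1,s_2)$, and it contains $\{0\}$.
Put $\overline u:=L(\Delta+\sqrt{2\varepsilon/\nu})$.

\begin{theorem}[Exact envelope]\label{thm:main}
Let $0<\mu\le L$, $0<\nu\le M$ and $\varepsilon\ge0$. For every profile with
$\Delta\ge0$,
\begin{equation}\label{eq:main}
\E_\psi(\varepsilon)=\max_{J\in\mathcal J,\ 0\le u\le\overline u}\
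\min\Bigl\{\frac{u^2}{2\mu},\ \inf_{t\in T}\Phi_t(J,u)\Bigr\}.
\end{equation}
The value is attained in every dimension. On $\R$ it is attained by a
surrogate with successive curvatures $M,\nu,M$ and a target with successive
curvatures $\mu,L,\mu$, where the middle pieces may be degenerate.
\end{theorem}

\begin{proof}
The maximized function is an infimum of continuous functions on a compact set.
It is therefore upper semicontinuous, and its maximum $E$ exists.

For the upper bound, let $(f,h,b)$ be a reduced triple. Then
$b\le\sqrt{2\varepsilon/\nu}$. Take $J$ from Lemma~\ref{lem:surrogate}(a). We
have $x_\varepsilon=b$ and $h(x_t)\le t$, so $f(x_t)\le\psi(t)$ for $t\in T$.
By Theorem~\ref{thm:barrier}, the minimizer $z$ of $f$ satisfies
$|z|\le\Delta$. Hence $u:=f'(b)\in[0,\overline u]$.
Lemma~\ref{lem:target}(a) gives $J\in\mathcal J$ and $f(b)\le\Phi_t(J,u)$ for
all $t\in T$, while \eqref{eq:PL} gives $f(b)\le u^2/(2\mu)$. Thus
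$\E_\psi(\varepsilon)\le E$.

If $E=0$, the quadratic pair of Theorem~\ref{thm:barrier} attains it. If
$E>0$, take a maximizing $(J,u)$ and the target $f$ from
Lemma~\ref{lem:target}(b). The pair $(f,h_J)$ is admissible by
Lemma~\ref{lem:test}, with $h_J(b)=\varepsilon$ and $f(b)\ge E$.
Proposition~\ref{prop:dim}(b) carries it to every dimension.
\end{proof}

Two of the three parameters serve only the levels above $\varepsilon$. For
$0\le s\le\sqrt{2\varepsilon/M}$, compute $x_t$ and $b=x_\varepsilon$ from
$h_s$, and write $G_t(s)$ for \eqref{eq:G}. Let $I$ be the set of such $s$ for
which \eqref{eq:compat} holds.

\begin{corollary}[Quasiconcave scalar form]\label{cor:scalar}
If $\Delta\ge0$ and $T\subset[0,\varepsilon]$, then $I$ is a nonempty compact
interval and
\begin{equation}\label{eq:scalar}
\E_\psi(\varepsilon)=\max_{s\in I}\ \inf_{t\in T}G_t(s).
\end{equation}
Each $G_t$, and hence their infimum, is quasiconcave on $I$.
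\end{corollary}

\begin{proof}
Each $x_t$ is continuous and nonincreasing in $s$, and it equals $\sqrt{2t/M}$
at $s=\sqrt{2\varepsilon/M}$. This gives the claim on $I$. For
\eqref{eq:scalar}, repeat the preceding proof with
Lemma~\ref{lem:surrogate}(b), the inequality $\Phi_t\le G_t$, and
Lemma~\ref{lem:target}(c).

For quasiconcavity we may assume $\nu<M$ and $t<\varepsilon$, since otherwise
$G_t$ is constant. We work in the interior of $I$. There $b$ is strictly
decreasing in $s$, and we use it as the parameter. Let $\theta=dx_t/db$. If
$x_t\le s$, then $\theta=0$. If $x_t>s$, implicit differentiation gives
$dx_t/ds=-(M-\nu)(x_t-s)/h_s'(x_t)$. Since $h_s'(x_t)=Ms+\nu(x_t-s)$,
\[
\theta=\frac{1-1/q_t}{1-1/q_\varepsilon},\qquad
q_t:=\frac{h_s'(x_t)}{Ms}=\sqrt{1-\frac\nu M+\frac{2\nu t}{M^2s^2}},\qquad
1<q_t<q_\varepsilon .
\]
For $q=q_t$ and for $q=q_\varepsilon$,
\[
-s\frac{d}{ds}\log\Bigl(1-\frac1q\Bigr)=\frac{q+1}{q^2}+\frac{\nu/M}{q^2(q-1)},
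\]
and the right side decreases in $q>1$. Hence $\theta\in[0,1]$ is nonincreasing
in $s$, that is, nondecreasing in $b$. In particular $x_t$ and $H_t$ are
nondecreasing in $b$. Consequently $A_t$ is nonincreasing and, by concavity,
$|\partial_xA(x_t,\psi(t))|$ is nondecreasing. It follows that
\[
\frac1{A_t+LH_t}\,\frac{dG_t}{db}
=1-\theta-\theta\,|\partial_xA|\,\frac{H_t}{A_t+LH_t}
\]
is nonincreasing in $b$, the last term being zero where $\theta=0$. The
derivative can thus change sign only from positive to negative.
\end{proof}

In the intermediate regime of \cite[Theorem~4.3]{BAS}, the two competing terms
are $G_c$ and $G_\varepsilon$.

\begin{remark}[An example with unequal classes]\label{rem:unequal}
Take \eqref{eq:hinge} with $c=1$, $d=1/4$ and $\tau=\varepsilon=6$. Let
$(\mu,L)=(1,2)$ and $(\nu,M)=(2,4)$. For the smallest common class $\F_{1,4}$,
the envelope of \cite{BAS} equals $5.25$. Here $\Delta=0$, and
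\eqref{eq:compat} at $t=1$ forces $s\ge1/\sqrt2$ and $x_1=A_1=1/\sqrt2$. The
distance $H_1$ is largest at $s=1/\sqrt2$, where it equals $\sqrt7-\sqrt2$.
For this $s$, the target $\frac12x^2+\frac12(x-s)_+^2$ passes the test of
Lemma~\ref{lem:test} and attains $G_1$. Hence
\[
\E_\psi(6)=\frac{33}4-3\sqrt{\frac72}\approx2.6375 .
\]
\end{remark}

\section{When does a validated margin improve the certificate?}
\label{sec:phase}

We now keep the hypotheses of \cite{BAS}, but consider a point whose surrogate
gap is below the validated level. Thus $(\nu,M)=(\mu,L)$, $\rho:=\mu/L<1$, the
profile is \eqref{eq:hinge}, and $\varepsilon<\tau$. The condition
$\Delta\ge0$ reads $d\ge\rho\min\{c,\tau\}$, and we assume it. Put
\[
t_0:=\max\Bigl\{c,\frac{\rho(d-c)}{1-\rho}\Bigr\},\qquad
t_\star:=\min\{t_0,\tau\}.
\]
For $t>c$, the derivative $D'(t)$ has the sign of $t-\rho\psi(t)$. So $D$
decreases strictly up to $t_0$ and increases afterwards, and
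$\Delta=D(t_\star)$.

When $d<c\le\varepsilon$ we use the following quantities from \cite{BAS}:
\begin{gather*}
I_d:=\Bigl[\sqrt{2c/L},\ \min\bigl\{\sqrt{2c/\mu},\ \Delta+\sqrt{2d/\mu}\bigr\}\Bigr],\\
\beta(a):=La-\sqrt{\kappa(La^2-2c)},\qquad
k(a):=\frac{[\beta(a)-A(a,d)]_+}{\kappa}.
\end{gather*}
Here $\beta(a)=h_s'(a)$ for the $s\in[0,a]$ with $h_s(a)=c$. Let
$p=\varepsilon-c$. For $\tau=\varepsilon$, \cite[Corollary~5.1]{BAS} shows
that the envelope is below $\psi(\varepsilon)$ exactly when
$0<p<p_{\rm crit}:=\min_{I_d}(2\beta k+2\mu k^2)$. Define
\begin{equation}\label{eq:pplus}
N(\eta):=1+\eta+\frac1{2\eta},\qquad
p^+_{\rm crit}:=\min_{a\in I_d,\ \eta>0}
\Bigl\{\beta kN+\frac{k^2}2\bigl(\mu N^2+\kappa\eta^2\bigr)\Bigr\}.
\end{equation}
This minimum exists. It is zero if $k$ vanishes somewhere, and otherwise the
expression tends to infinity, uniformly in $a$, as $\eta\to0$ or
$\eta\to\infty$.

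\begin{corollary}[Exact criterion with a margin]\label{cor:phase}
Let $\varepsilon<\tau$.
\begin{enumerate}
\item[(i)] If $\varepsilon<t_0$, then
$\E_\psi(\varepsilon)=\bigl(\sqrt{\psi(t_\star)}-\sqrt{\rho t_\star}
+\sqrt{\rho\varepsilon}\bigr)^2<\psi(\varepsilon)$.
\item[(ii)] If $\varepsilon\ge t_0$ and $d\ge c$, then
$\E_\psi(\varepsilon)=\psi(\varepsilon)$.
\item[(iii)] If $\varepsilon\ge t_0$ and $d<c$, then
$\E_\psi(\varepsilon)<\psi(\varepsilon)$ if and only if $0<p<p^+_{\rm crit}$.
Moreover $p^+_{\rm crit}\ge\frac{1+\sqrt2}2\,p_{\rm crit}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{eq:closed} and $\Delta<D(\varepsilon)$.

In (ii), the number $E=d+\varepsilon-c$ satisfies
$\rho E\le\varepsilon\le E$. The case $\varepsilon=0$ is therefore trivial.
Otherwise put $\lambda=\mu E/\varepsilon\in[\mu,L]$ and
$b=\sqrt{2\varepsilon/\lambda}$, and take
\[
h=\frac\lambda2x^2,\qquad f=\frac\mu2\bigl(x-b+\sqrt{2E/\mu}\bigr)^2 .
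\]
The concave function $f-h$ is stationary at $b$, with value $d-c$. Hence the
pair is admissible, and $f(b)=E$.

In (iii) we have $t_0=c$. For $p=0$, formula \eqref{eq:closed} gives
$\E_\psi(c)=d$. The last assertion follows from $N\ge1+\sqrt2$. From now on
let $p>0$.

Suppose that $\E_\psi(\varepsilon)=d+p$. Since the envelope is attained, some
reduced triple has $f(b)=d+p$. As $c<\varepsilon<\tau$, the function $f-h$ has
a local maximum at $b$, so $f'(b)=h'(b)=:u$. Let $a\in(0,b)$ solve $h(a)=c$.
Lemmas~\ref{lem:surrogate}(b) and~\ref{lem:target}(a) give $a\in I_d$,
$h'(a)\ge\beta$ and $f'(a)\le A:=A(a,d)$. If $k=0$, then
$p\ge0=p^+_{\rm crit}$. Otherwise put $H=b-a$. For $0\le r\le H$,
\begin{equation}\label{eq:slopes}
\begin{aligned}
f'(a+r)&\le\min\{A+Lr,\ u-\mu(H-r)\},\\
h'(a+r)&\ge\max\{\beta+\mu r,\ u-L(H-r)\}.
\end{aligned}
\end{equation}
The numbers $v=(A+LH-u)/\kappa$ and $w=(u-\beta-\mu H)/\kappa$ are
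nonnegative, and $v+w=H-k$. Integrating \eqref{eq:slopes} and using
$f(a)\le d$, we obtain
\begin{equation}\label{eq:sandwich}
\beta H+\frac\mu2H^2+\frac\kappa2w^2\ \le\ p\ \le\
AH+\frac L2H^2-\frac\kappa2v^2 .
\end{equation}
Hence $v^2+w^2\le H^2-2kH=(v+w)^2-k^2$, that is, $2vw\ge k^2$. With
$\eta=w/k>0$ this gives $H\ge kN(\eta)$. The left inequality in
\eqref{eq:sandwich} then shows $p\ge p^+_{\rm crit}$.

Conversely, suppose $p\ge p^+_{\rm crit}$, and let $(a,\eta)$ be optimal in
\eqref{eq:pplus}. Put $w=k\eta$, $v=k/(2\eta)$ and $H=k+v+w$. On
$(-\infty,a]$ take the surrogate $h_s$ with $s\le a$ and $h_s(a)=c$. As in
\cite[Lemma~4.2]{BAS}, take there the target
\[
f(x)=\frac\mu2(x-a+\omega)^2+\frac\kappa2(x-a+\omega')_+^2,\qquad
\omega'=\sqrt{(2d-\mu\omega^2)/\kappa},
\]
with $\max\{a-\Delta,\sqrt{2d/L}\}\le\omega\le\sqrt{2d/\mu}$. Then $f(a)=d$,
$\omega'\le\omega$, and the minimizer $a-\omega$ is at most $\Delta$. As
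$\omega$ varies, $f'(a)$ covers $[\sqrt{2\mu d},A]$. Since
$\beta\ge\sqrt{2\mu c}$, we may arrange
$f'(a)=\min\{A,\beta\}=\beta-\kappa k$.

On $[a,a+H]$, continue $f$ with curvature $L$, switching to $\mu$ on the final
subinterval of length $v$. Continue $h$ with curvature $\mu$, switching to $L$
on the final subinterval of length $w$. Beyond $a+H$ give both functions
curvature $\mu$. For $Q=f-h-(d-c)$ we find $Q(a)=0$, $Q'(a)=-\kappa k$, and
\[
Q'(a+H)=\kappa(H-k-v-w)=0,\qquad Q(a+H)=\frac\kappa2(2vw-k^2)=0 .
\]
On $[a,a+H]$ the derivative $Q'$ is concave, hence first negative and then
nonnegative. Thus $Q\le0$ on this interval and $Q=0$ beyond it. By
Lemma~\ref{lem:test} the pair is admissible. Finally
$h(a+H)=c+p^+_{\rm crit}\le\varepsilon$, so $f(x_\varepsilon)=d+p$.
\end{proof}

The envelope of \cite{BAS} at accuracy $\varepsilon$ equals
$\psi(\varepsilon)$ throughout case (i), and also for
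$p_{\rm crit}\le p<p^+_{\rm crit}$ in case (iii). On both ranges the new bound
is strictly smaller, however small the margin $\tau-\varepsilon$ is.

\begin{remark}[Size of the gain]
In \cite[Remark~6.3]{BAS} the data are $(\mu,L,c,d,\tau)=(1,4,1,0.27,1.3)$.
With this budget the earlier envelope equals $0.27$ for every
$\varepsilon\le1$, whereas
\[
\E_\psi(\varepsilon)=\Bigl(\sqrt{0.27}-\tfrac12+\tfrac12\sqrt\varepsilon\Bigr)^2 .
\]
At $\varepsilon=0$ this is about $3.85\cdot10^{-4}$. The true loss in that
example is $2\cdot10^{-4}$.
\end{remark}

\begin{remark}[Both second switches are needed]
At $d=\rho c$ one has $\Delta=0$, $a=k=\sqrt{2c/L}$ and $\beta=La$. Thus
\[
p^+_{\rm crit}=c\min_{\eta>0}\{2N+\rho N^2+(1-\rho)\eta^2\}.
\]
For $\rho=1/4$ this is about $6.613\,c$, while $p_{\rm crit}=5c$. If
$p=p^+_{\rm crit}$, every extremal reduced triple gives equality in
\eqref{eq:sandwich}, and hence in \eqref{eq:slopes}, with $0<v,w<H$. On
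$[0,a]$ necessarily $h=\frac L2x^2$ and $f=\frac\mu2x^2$. Each objective then
has all three pieces described in Theorem~\ref{thm:main}.
\end{remark}

\section{Inexact levels and constrained decisions}\label{sec:extensions}

The curvature-free bound of \cite{BAS} allows an upper estimate of $m$ and an
arbitrary decision region, but the envelope given there allows neither. We
treat the two in turn, for $T\subset[0,\varepsilon]$.

\subsection{A surrogate witness is enough}

\begin{proposition}[Certification without either minimum]\label{prop:levels}
Let $T\subset[0,\varepsilon]$. Suppose that $f\in\F_{\mu,L}(\R^n)$ and
$h\in\F_{\nu,M}(\R^n)$ satisfy \eqref{eq:incl} and $\min h\le0\le\min f$. Then
$\Delta\ge0$, and $f(\widehat x)-\min f\le\E_\psi(\varepsilon)$ whenever
$h(\widehat x)\le\varepsilon$.
\end{proposition}

\begin{proof}
Subtracting $\min f$ preserves \eqref{eq:incl}, so assume $\min f=0$. The
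projection in Proposition~\ref{prop:dim}(a) does not use $\min h=0$. We may
thus work on $\R$, with $\widehat x=b$, $h(b)=\varepsilon$ and $h'(b)\ge0$.
For $0\le\lambda\le h'(b)$ put $h^\lambda(x)=h(x)+\lambda(b-x)$. The minimum
of $h^\lambda$ moves continuously from $\min h$ to $\varepsilon$, so it
vanishes for some $\lambda$. For $t\le\varepsilon$, the set
$\{h^\lambda\le t\}$ lies in $(-\infty,b]$, where $h^\lambda\ge h$. Hence
$(f,h^\lambda)$ is admissible, and $h^\lambda(b)=\varepsilon$.
\end{proof}

Apply this to $F-\ell$ and $\widetilde F-\overline m$, where
$\overline m\le\ell$ is any computed surrogate value. If
$F\le\max\{\widetilde F,\ell\}+\delta$ on
$\{\widetilde F\le\overline m+\varepsilon\}$, the envelope of \cite{BAS} is
valid on that set with $c=\ell-\overline m$ and $d=\delta$.

\subsection{Convex decision regions}

Let $\varepsilon>0$ and $T\subset[0,\varepsilon]$. Define
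$\E^{\rm con}_\psi(\varepsilon)$ as the supremum of $f(\widehat x)$ over all
$n$, all closed convex $B\subset\R^n$, all $f\in\F_{\mu,L}(\R^n)$ and
$h\in\F_{\nu,M}(\R^n)$, and all $\widehat x\in B$, subject to
\[
\min_Bf=\min_Bh=0,\qquad B\cap\{h\le t\}\subset\{f\le\psi(t)\}\quad(t\in T),
\qquad h(\widehat x)\le\varepsilon .
\]
For $0<b\le\sqrt{2\varepsilon/\nu}$, the function
$\chi_b(x):=\frac\varepsilon bx-\frac\nu2x(b-x)$ increases from $0$ to
$\varepsilon$ on $[0,b]$. Let $x_t\in[0,b]$ solve $\chi_b(x_t)=t$. In
\eqref{eq:A}--\eqref{eq:G}, replace $\Delta$ by
$\Delta_0:=\inf_T\sqrt{2\psi/\mu}$. Let $I^{\rm con}$ be the set of $b$
satisfying \eqref{eq:compat}, and write $G^{\rm con}_t(b)$ for \eqref{eq:G}.
Finally put $\Lambda:=\inf\{\psi(t)/t:t\in T,\ t>0\}$. We use the conventions
$\inf\emptyset=\infty$ and $\sup\emptyset=0$.

\begin{theorem}[Exact constrained envelope]\label{thm:con}
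For every profile with $T\subset[0,\varepsilon]$, with no condition on
$\Delta$,
\begin{equation}\label{eq:con}
\E^{\rm con}_\psi(\varepsilon)=\max\Bigl\{\varepsilon\Lambda,\
\sup_{b\in I^{\rm con}}\ \inf_{t\in T}G^{\rm con}_t(b)\Bigr\}.
\end{equation}
In particular, the value does not depend on $M$.
\end{theorem}

\begin{proof}
We begin with the upper bound. Let $E=f(\widehat x)$, and note that
$\inf_T\psi\le\varepsilon\Lambda$. This settles the case in which $\widehat x$
minimizes $h$ on $B$. Otherwise restrict both functions to the line from that
minimizer, placed at $0$, to $\widehat x$, placed at $b>0$. Strong convexity
gives $b\le\sqrt{2\varepsilon/\nu}$ and $h\le\chi_b$ on $[0,b]$. Hence
\begin{equation}\label{eq:segment}
f\ge0\text{ on }[0,b],\qquad f\le\psi(t)\text{ on }[0,x_t]\quad(t\in T),
\qquad f(b)=E .
\end{equation}
We show that \eqref{eq:segment} alone bounds $E$ by the right side of
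\eqref{eq:con}.

Suppose first that $f'(0)\le0$, and let $z$ minimize $f$ on $[0,b]$. If $z=b$,
then $E\le f(0)\le\inf_T\psi$. Otherwise $f'(z)=0$, so $f\ge0$ on $\R$. Also
$\frac\mu2z^2\le f(0)$, which gives $z\le\Delta_0$. Lemma~\ref{lem:target}(a)
now shows that $b\in I^{\rm con}$ and $E\le\inf_tG_t^{\rm con}(b)$.

Suppose next that $f'(0)>0$, and put $q(x)=\frac Ebx-\frac L2x(b-x)$. The
function $f-q$ is concave and is nonnegative at $0$ and $b$, so $q\le f$ on
$[0,b]$. If $E\le\frac L2b^2$, then $q'(0)\le0$. Some convex combination of
$f$ and $q$ then has zero slope and nonnegative value at $0$. It satisfies
\eqref{eq:segment}, and the first case applies to it.

If instead $E>\frac L2b^2$, we use $\chi_b(x_t)=t$ to write
\begin{equation}\label{eq:chord}
\psi(t)\ge q(x_t)=\frac L\nu t+\Bigl(E-\frac L\nu\varepsilon\Bigr)\frac{x_t}b .
\end{equation}
The ratio $\xi=x_t/b$ solves $\varepsilon\xi-\frac\nu2b^2\xi(1-\xi)=t$. It is
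therefore at least $t/\varepsilon$ and nondecreasing in $b$. If
$E\ge L\varepsilon/\nu$, then \eqref{eq:chord} gives
$\psi(t)\ge Et/\varepsilon$, so $E\le\varepsilon\Lambda$. If
$E<L\varepsilon/\nu$, increase $b$ to $\sqrt{2E/L}<\sqrt{2\varepsilon/\nu}$.
This preserves \eqref{eq:chord} and turns $q$ into $\frac L2x^2$. That
function satisfies \eqref{eq:segment} for the new $b$, and the first case
applies again.

For the lower bound, a singleton $B$ gives the value $0$. For positive values
take $B=[0,b]$ and $h=\chi_b$. Given $0<E<\varepsilon\Lambda$, put
$f(x)=\frac Ebx-\frac\mu2x(b-x)$. For small $b$ we have
$0\le f\le\gamma h$ on $B$, where $\gamma=E/(\varepsilon-\nu b^2/2)\le\Lambda$.
So the inclusions hold and $f(b)=E$.

Finally let $b\in I^{\rm con}$ and $E=\inf_tG^{\rm con}_t(b)>0$. Take $f$ and
$z$ from Lemma~\ref{lem:target}(c). If $z\ge0$, then $\min_Bf=0$ and
$f(0)=\frac\mu2z^2\le\inf_T\psi$, so the inclusions hold. If $z<0$, replace
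$f$ by $f(x)-f(0)(1-x/b)$. This function increases on $B$ from $0$ to $f(b)$
and lies below $f$ there, so the inclusions hold again. In both cases the
value at $b$ is at least $E$.
\end{proof}

\section{Discussion and conclusion}

A family of sublevel inclusions limits the target loss in three ways. The
number $\Delta$ bounds the distance between the minimizers. Levels below the
returned point bound how fast the target can have grown, and levels above it
bound the slope with which the target arrives. Theorem~\ref{thm:main} shows
that these restrictions determine the envelope, for every profile and every
pair of curvature classes. The third restriction is absent when the validated
and selected sets coincide. It is responsible for the second curvature
switches and for the gains of Corollary~\ref{cor:phase}.

Formula \eqref{eq:main} is exact, but in general it still requires a
maximization over three parameters. We have proved quasiconcavity only for the
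scalar form \eqref{eq:scalar}. The constrained envelope is a worst case over
all convex regions, so knowledge of a particular region may lower it.

\end{document}
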